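# Learning the BTL-NMF Ranking Model in Polynomial Time from a Nearly Linear Number of Matches

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the BTL-NMF model of Xia, Tan, Filstroff and Févotte, the skills of $N$ players in $M$ tournaments form a matrix $\mathbf{WH}$ with $K$ nonnegative factors, and only match outcomes are observed. We show that the win probabilities can be learned to mean squared error $\varepsilon$ from $\tilde O(K^2(N/\varepsilon^2+M/\varepsilon^3))$ matches, in time polynomial in $M$, $N$, $K$ and $1/\varepsilon$. No bound on the dynamic range is needed, and no incoherence, separability or conditioning. Opponents are drawn independently from unknown fields that may depend on the skills, and each tournament may have its own unknown link function. For uniform fields and bounded skills, a second polynomial-time estimator attains the minimax rate $K(M+N)/n$ from $n$ matches, up to a logarithm. Unless NP = RP, no algorithm that returns a factorization with $K$ factors has our first guarantee, even for $K=3$.

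## 1 Introduction

A tennis player meets only a few opponents at any one event, so a ranking specific to that event must borrow evidence from others. Xia, Tan, Filstroff and Févotte [1] do this by combining the *Bradley-Terry-Luce* (BTL) model [2] with *nonnegative matrix factorization* (NMF). They posit that

$$\Pr(i\text{ beats }j\text{ in tournament }m)=\frac{\Lambda_{mi}}{\Lambda_{mi}+\Lambda_{mj}},\qquad \mathbf\Lambda=\mathbf{WH},\tag{1}$$

where $\mathbf W\in\mathbb R_+^{M\times K}$ and $\mathbf H\in\mathbb R_+^{K\times N}$. The model has $K(M+N)$ parameters in place of $MN$, so it should be learnable from far fewer matches than $M$ separate rankings.

It is not clear that an efficient algorithm can realize this saving. The likelihood is non-concave. The analysis in [1] concerns stationary points, and the experiments there keep the best of 150 restarts. The usual assumptions of matrix completion also fit poorly. The skills fitted in [1] range from about $10^{-2}$ to $10^{-51}$ and zero, and the players who appear most often in a tournament are those who are strong in it. We show that the saving can be realized despite these difficulties.

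### 1.1 Main Contributions

**Learning with arbitrary factors:** Our main result, Theorem 2, learns the win probabilities in (1) from $(M+N)\,\mathrm{poly}(K,1/\varepsilon,\log MN)$ matches in fully polynomial time. It holds for all nonnegative factors and all fields of players, provided that the two opponents are drawn independently. The key step is Lemma 2. Capping the $K$ terms of $\mathbf{WH}$ *separately* gives a matrix of max-norm $O(K\log N)$ whose signs tell us, for every possible forecast, whether it is too high or too low.

**Nonlinear NMF completion:** Theorem 1 predicts the entries of a matrix of nonnegative rank $K$ that is seen through unknown monotone links, one per row. The entries may be chosen by an adaptive adversary. Noisy-OR and max-plus factorizations are also covered.

**Optimality:** For uniform fields and bounded skills, Theorem 3 and Proposition 1 give the minimax rate up to a logarithm, attained in polynomial time. Proposition 2 shows that in general one cannot also insist on returning a factorization.

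### 1.2 Related Work

Guarantees for collaborative ranking usually assume that the *log*-skills have low rank, so that the log-likelihood is concave in a low-rank matrix. See [3, 4] and, recently, [5]. These results assume bounded scores and uniform or nearly uniform sampling. They do not cover (1), since $\log(\mathbf{WH})$ typically has full rank.

The closest work on unknown links is by Ganti, Balzano and Willett [6]. They treat one Lipschitz link, bounded entries and uniform sampling, with about $(MN)^{2/3}$ observations. Gunasekar, Koyejo and Ghosh [7] allow one link per user and bound a surrogate loss in terms of a nuclear norm. Chatterjee's bounds for smooth latent variable matrices [8] require a number of observations per row that is exponential in the latent dimension. Shah, Balakrishnan and Wainwright [9] estimate sums of permuted monotone matrices, under uniform sampling and without a link. We know of no earlier polynomial-time algorithm for (1) with the sample size of Theorem 2.

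Several of our tools are borrowed. We use the online matrix learner of Hazan, Kale and Shalev-Shwartz [10], and Lemma 1 is a form of their bound for triangular matrices. Randomizing across a sign change comes from calibrated forecasting [11, 12]. Testing residuals on the level sets of a predictor has been used for single-index models and Massart noise [13, 14]. Grouping by estimated degree and then averaging is used for graphons [15]. Section 4.1 builds on the balance equations of Rank Centrality [16], estimation by monotone operators [17] and standard nuclear norm arguments [18]. Section 4.3 adapts the colouring reductions of [19].

### 1.3 Paper Outline

Sec. 2 defines the sampling model and the risk. Sec. 3 derives the algorithm and proves the main theorem. Sec. 4 treats optimal rates and hardness, and Sec. 5 lists what remains open.

## 2 Problem Setup, Statistical Model, and Risk

### 2.1 Problem Definition and Model

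Let $M,N\ge2$ and $[N]:=\{1,\dots,N\}$. We observe $n$ independent matches $(m_t,i_t,j_t,y_t)$, each generated by a *random draw*:

$$m\sim\pi,\qquad (i,j)\sim\mu_m\times\nu_m,\qquad y\sim\mathrm{Bernoulli}(p_{mij}).\tag{2}$$

Here $y=1$ means that $i$ wins. Sampling is with replacement, so $i=j$ is allowed. The distribution $\pi$ on $[M]$ and the *fields* $\mu_m,\nu_m$ on $[N]$ are unknown and arbitrary. In particular, they may depend on $\mathbf\Lambda$.

For example, the two fields may be the seeded and the unseeded players. Or suppose that the entrants of a knockout bracket are drawn independently from a pool. The two players who meet in a given round come from disjoint sub-brackets, so they are independent, although their law favours strong players. Each round can thus be treated as a tournament in (2).

Assume for now that $\mathbf\Lambda=\mathbf{WH}$ has positive entries, and put $x_{mi}:=\log\Lambda_{mi}$. We allow any win probabilities of the form

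$$p_{mij}=\Phi_m(x_{mi},x_{mj}).\tag{3}$$

The unknown link $\Phi_m:\mathbb R^2\to[0,1]$ is nondecreasing in its first argument, nonincreasing in its second, and 1-Lipschitz in each. Model (1) is the case $\Phi_m(x,x')=1/(1+e^{x'-x})$. In that case we also allow zero skills, with $0/0:=1/2$, as long as no row of $\mathbf W$ vanishes.

### 2.2 Risk of an Estimate

The *risk* of an estimate $\hat p$ is its excess squared loss on a new match,

$$\mathcal R(\hat p):=\sum_{m,i,j}\pi(m)\mu_m(i)\nu_m(j)\,(\hat p_{mij}-p_{mij})^2 .$$

The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The *max-norm* $\|\mathbf Z\|_{\max}$ is the least $\gamma$ such that $\mathbf Z=\mathbf{AB}^T$, with all rows of $\mathbf A$ and $\mathbf B$ of squared length at most $\gamma$. It is a norm. We put $D:=\lceil\log_2N\rceil+1$, and $c_0,c_1,\dots$ denote positive absolute constants.

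## 3 Algorithms and Theoretical Guarantees

We first learn how often each player beats the opposing field. We then convert these scores into win probabilities.

### 3.1 Scores and Thresholds

The *score* of player $i$ in tournament $m$ is

$$S_{mi}:=F_m(x_{mi}),\qquad F_m(x):=\sum_j\nu_m(j)\,\Phi_m(x,x_{mj}).\tag{4}$$

By (2), $\mathbb E[y\mid m,i]=S_{mi}$. Until Sec. 3.4 we use only that each $F_m:\mathbb R\to[0,1]$ is nondecreasing and 1-Lipschitz.

Fix an integer $L\ge1$ and let $Q:=\{0,1/L,\dots,1\}$. Extend $F_m$ continuously to $[-\infty,\infty]$. For $q\in Q$, define a threshold $\theta_{mq}$ as follows. It is $-\infty$ if $q<F_m(-\infty)$, it is $+\infty$ if $q>F_m(\infty)$, and otherwise it is any solution of $F_m(\theta)=q$ in $[-\infty,\infty]$. In all cases,

$$x_{mi}\ge\theta_{mq}\Rightarrow S_{mi}\ge q,\qquad x_{mi}\le\theta_{mq}\Rightarrow S_{mi}\le q,\qquad |S_{mi}-F_m(\theta_{mq})|\le|S_{mi}-q|.\tag{5}$$

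We charge a forecast $q$ of $S_{mi}$ the loss

$$d(m,i,q):=|S_{mi}-q|\,\min\{1,|x_{mi}-\theta_{mq}|\}.$$

Note that $d(m,i,q)\ge(S_{mi}-q)^2$. This is immediate if $\theta_{mq}$ is infinite, and otherwise follows from the Lipschitz property.

### 3.2 Resolution of the Dynamic Range Problem

A natural plan is to approximate the score matrix by a matrix of small max-norm. This fails. With Boolean factors and widely separated skills, the scores can approximate the set intersection matrix, and every entrywise approximation of that matrix has max-norm $2^{\Omega(\sqrt K)}$ [20]. We therefore look for a matrix that only has the same *sign* as $S_{mi}-q$.

**Lemma 1.** *Let $\mathbf Z$ have $N$ columns and entries in $[-1,1]$. If all its rows are nondecreasing along one ordering of the columns, then $\|\mathbf Z\|_{\max}\le D$.*

*Proof.* Place the ordered columns at the first $N$ leaves of a complete binary tree with $D$ levels. Let $\mathbf b_i$ be the indicator vector of the $D$ nodes on the path from the root to leaf $i$.

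Consider a step vector $(-1,\dots,-1,1,\dots,1)$, possibly constant, and a leaf next to its jump. That leaf and the subtrees hanging off its path partition the leaves into $D$ subtrees, and the step vector is constant on each. Let $\mathbf a$ carry these constants at the roots of the subtrees and be zero elsewhere. Then $\|\mathbf a\|^2\le D$, and $\langle\mathbf a,\mathbf b_i\rangle$ is the $i$th entry of the step vector.

A nondecreasing row $(z_i)$ is an average of step vectors, because $z_i=\mathbb E\,\mathrm{sign}(z_i-u)$ for $u$ uniform on $[-1,1]$. Averaging the corresponding vectors $\mathbf a$ gives the factorization. ∎

**Lemma 2.** *There is a matrix $\mathbf Z$ with rows indexed by $[M]\times Q$, columns indexed by $[N]$, entries in $[-1,1]$ and $\|\mathbf Z\|_{\max}\le D$, such that $C_{(m,q),i}:=K(Z_{(m,q),i}+1)-1$ satisfies*

$$(S_{mi}-q)\,C_{(m,q),i}\ \ge\ \tfrac12\,d(m,i,q)\qquad\text{for all }m,i,q.\tag{6}$$

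*Proof.* For $k\in[K]$ put

$$U^{(k)}_{(m,q),i}:=\min\{2,\ w_{mk}h_{ki}e^{-\theta_{mq}}\},$$

read as $0$ if $\theta_{mq}=\infty$ and as $2$ if $\theta_{mq}=-\infty$. Every row of $\mathbf U^{(k)}$ is nondecreasing when the players are ordered by $h_{ki}$. Let $\mathbf 1$ be the all-ones matrix. By Lemma 1, $\mathbf Z:=\frac1K\sum_k(\mathbf U^{(k)}-\mathbf 1)$ has max-norm at most $D$. Moreover $\mathbf C=\sum_k\mathbf U^{(k)}-\mathbf 1$.

Write $s:=x_{mi}-\theta_{mq}$, so that the uncapped terms sum to $e^s$. If $s\le0$, nonnegativity implies that no term is capped, and

$$C_{(m,q),i}=e^s-1\le-\tfrac12\min\{1,|s|\}.$$

If $s>0$, then either some term equals $2$ or none is capped, so

$$C_{(m,q),i}\ge\min\{2,e^s\}-1\ge\min\{1,s\}.$$

Together with (5), these two bounds give (6). ∎

### 3.3 Online Forecasting of the Scores

The matrix $\mathbf Z$ is unknown, but we can compete with it.

**Fact 1** ([10], Theorem 1 and Algorithm 2). *Consider matrices whose numbers of rows and columns sum to $J$, and let $D\ge2$. There is a deterministic polynomial-time algorithm that holds a matrix $\mathbf Z_t$ with entries in $[-1,1]$ before round $t$, and then receives a position $e_t$ and a number $g_t\in[-1,1]$. For every sequence of $T$ rounds, and every $\mathbf Z$ with entries in $[-1,1]$ and $\|\mathbf Z\|_{\max}\le D$,*

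$$\sum_{t\le T}g_t\big(\mathbf Z(e_t)-\mathbf Z_t(e_t)\big)\le D\sqrt{2JT\log(2J)}.$$

In the terminology of [10], these matrices are $(\beta,\tau)$-decomposable with $\beta=D/2$ and $\tau=JD$, and the bound there is $2\sqrt{\beta\tau T\log(2J)}$.

We run this algorithm with $J:=M(L+1)+N$. Given $\mathbf Z_t$ and a pair $(m,i)$, put

$$\psi(q):=K\big(\mathbf Z_t((m,q),i)+1\big)-1\ \ge\ -1 .$$

The *forecasting rule* is as follows.

- If $\psi(0)\le0$, forecast $0$.
- Otherwise, if $\psi(1)\ge0$, forecast $1$.
- Otherwise, find $q$ and $q'=q+1/L$ with $\psi(q)>0\ge\psi(q')$. Forecast $q'$ with probability $\psi(q)/(\psi(q)-\psi(q'))$, and $q$ with the remaining probability.

In round $t$ the *forecaster* receives $(m_t,i_t)$, draws $q_t$ by this rule, and observes $y_t$. It then passes $e_t:=((m_t,q_t),i_t)$ and $g_t:=y_t-q_t$ to the algorithm of Fact 1.

**Theorem 1.** *Let $\mathbf W,\mathbf H$ be nonnegative with $\mathbf{WH}$ positive. Let $S_{mi}=F_m(\log[\mathbf{WH}]_{mi})$, where each $F_m:\mathbb R\to[0,1]$ is nondecreasing and 1-Lipschitz. Let $(m_t,i_t)$ depend arbitrarily on the past. Suppose that $y_t\in[0,1]$ has mean $S_{m_ti_t}$ given the past, $(m_t,i_t)$ and $q_t$. Then*

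$$\frac1T\,\mathbb E\sum_{t\le T}(S_{m_ti_t}-q_t)^2\le\frac1T\,\mathbb E\sum_{t\le T}d(m_t,i_t,q_t)\le\eta:=2KD\sqrt{\frac{2J\log(2J)}{T}}+\frac2L .$$

*Proof.* Let $\psi_t$ be the function used in round $t$, and write $S_t:=S_{m_ti_t}$. Conditionally on the past and on $(m_t,i_t)$, we claim that

$$\mathbb E\big[(S_t-q_t)\psi_t(q_t)\big]\le1/L.\tag{7}$$

In the first two cases of the rule, the product is nonpositive. In the third case $\mathbb E\psi_t(q_t)=0$, so the left side equals $-\frac1L\Pr(q_t=q')\psi_t(q')$. This is at most $1/L$ because $\psi_t\ge-1$.

Apply Fact 1 to the matrix of Lemma 2 and multiply by $K$. On every sample path,

$$\sum_t(y_t-q_t)\,\mathbf C(e_t)\le\sum_t(y_t-q_t)\,\psi_t(q_t)+KD\sqrt{2JT\log(2J)}.$$

After taking expectations, we may replace $y_t$ by $S_t$. By (6), the left side is then at least $\frac12\mathbb E\sum_td(m_t,i_t,q_t)$. By (7), the sum on the right is at most $T/L$. ∎

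Theorem 1 covers the noisy-OR model $S_{mi}=1-\exp(-[\mathbf{WH}]_{mi})$. Its proof also covers max-plus factorizations $S_{mi}=F_m(\max_k(w_{mk}+h_{ki}))$, with *any* nondecreasing links into $[0,1]$. For these, let $U^{(k)}_{(m,q),i}$ be $2$ if $F_m(w_{mk}+h_{ki})>q$ and $0$ otherwise. Then (6) holds with $|S_{mi}-q|$ in place of $d$, so $\eta$ bounds the mean absolute error.

### 3.4 From Scores to Win Probabilities

We return to (2)–(4). The second player has scores $F'_m(x_{mj})$, where

$$F'_m(x):=1-\sum_i\mu_m(i)\,\Phi_m(x_{mi},x).$$

These functions are again nondecreasing and 1-Lipschitz, and $\mathbb E[1-y\mid m,j]=F'_m(x_{mj})$. Let $d'$ be the corresponding loss.

Given labels $a,b:[M]\times[N]\to Q$, call $(m,a(m,i),b(m,j))$ the *cell* of $(m,i,j)$. Let $\bar p$ be the conditional expectation of $p$ given the cell.

**Lemma 3.** *With $(m,i,j)$ distributed as in (2),*

$$\mathcal R(\bar p)\le\mathbb E_{m,i}\,d(m,i,a(m,i))+\mathbb E_{m,j}\,d'(m,j,b(m,j)).$$

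*Proof.* Fix $m$ and work in $L^2(\mu_m\times\nu_m)$. Let $\Pi_1$ be conditional expectation given $(a(m,i),j)$, and let $\Pi_2$ be conditional expectation given $(i,b(m,j))$. Since $i$ and $j$ are independent, $\bar p=\Pi_1\Pi_2p$. The decomposition

$$p-\bar p=(p-\Pi_1p)+\Pi_1(p-\Pi_2p)$$

is orthogonal, so $\|p-\bar p\|_2^2\le\|p-\Pi_1p\|_2^2+\|p-\Pi_2p\|_2^2$.

Put $\theta_i:=\theta_{m,a(m,i)}$, and extend $\Phi_m$ to infinite first arguments by monotone limits. The function $\Phi_m(\theta_i,x_{mj})$ depends only on $(a(m,i),j)$. Hence $\|p-\Pi_1p\|_2^2\le\mathbb E_{i,j}\,r_{ij}^2$, where

$$r_{ij}:=\Phi_m(x_{mi},x_{mj})-\Phi_m(\theta_i,x_{mj}).$$

For fixed $i$, all the $r_{ij}$ have the same sign, and $|r_{ij}|\le\min\{1,|x_{mi}-\theta_i|\}$. Therefore, by (4) and (5),

$$\mathbb E_j\,r_{ij}^2\le\min\{1,|x_{mi}-\theta_i|\}\,|S_{mi}-F_m(\theta_i)|\le d(m,i,a(m,i)).$$

The term with $\Pi_2$ is symmetric. Now average over $m$. ∎

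### 3.5 Summary of Algorithm

> **Algorithm 1.** *Input:* $K$, $L$ and $n=2T$ matches.
>
> 1. Run the forecaster on $(m_t,i_t,y_t)_{t\le T}$. Choose $t^*$ uniformly from $[T]$. For every $(m,i)$, obtain $a(m,i)$ by applying the forecasting rule to $\mathbf Z_{t^*}$ with fresh randomness.
> 2. Do the same with $(m_t,j_t,1-y_t)_{t\le T}$ to obtain $b(m,j)$.
> 3. Let $\hat p_{mij}$ be the average of $y_t$ over the matches $t>T$ in the cell of $(m,i,j)$. If there are none, let it be $1/2$.

### 3.6 Guarantee for Arbitrary Factors and Fields

**Theorem 2.** *Let $0<\varepsilon<1$ and $L=\lceil12/\varepsilon\rceil$. Let $n$ be even, with*

$$n\ \ge\ c_0K^2\Big(\frac N{\varepsilon^2}+\frac M{\varepsilon^3}\Big)\log^3\frac{M+N}{\varepsilon}.$$

*For all factors $\mathbf W,\mathbf H$, links $\Phi_m$ and distributions $\pi,\mu_m,\nu_m$ as in Sec. 2.1, Algorithm 1 satisfies $\mathbb E\,\mathcal R(\hat p)\le\varepsilon$. It runs in time polynomial in $M$, $N$, $K$, $1/\varepsilon$ and $n$.*

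*Proof.* Suppose first that $\mathbf\Lambda$ is positive. The pair $(m_t,i_t)$ is independent of $\mathbf Z_t$ and has the law of a fresh pair. Thus, by Theorem 1,

$$\mathbb E\,\mathbb E_{m,i}\,d(m,i,a(m,i))=\frac1T\sum_{t\le T}\mathbb E\,d(m_t,i_t,q_t)\le\eta .$$

The same holds for $b$. Lemma 3 gives $\mathbb E\,\mathcal R(\bar p)\le2\eta$.

Now condition on $a$ and $b$. A cell of probability $r>0$ receives $V\sim\mathrm{Binomial}(T,r)$ of the remaining matches. Given $V$, the mean of $(\hat p-\bar p)^2$ on that cell is at most $1/(4V)$ if $V\ge1$, and at most $1/4$ if $V=0$. Both bounds are at most $1/(2(V+1))$, and $\mathbb E[1/(V+1)]\le1/(Tr)$.

There are at most $M(L+1)^2$ cells, and $p-\bar p$ is orthogonal to every function of the cell. Hence

$$\mathbb E\,\mathcal R(\hat p)\le4KD\sqrt{\frac{2J\log(2J)}T}+\frac4L+\frac{M(L+1)^2}{2T}.$$

Since $J=O(N+M/\varepsilon)$, each term is at most $\varepsilon/3$ if $c_0$ is large enough.

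For (1) with zero skills, replace $\mathbf H$ by $\mathbf H+\delta\mathbf 1$ and let $\delta\downarrow0$. The win probabilities converge to those of (1). The expected risk of Algorithm 1 is a polynomial in these probabilities, so the bound persists. The running time follows from Fact 1. ∎

The labels also give a ranking for each tournament. Call a match an *upset* if the lower-ranked player wins.

**Corollary 1.** *In Theorem 2, assume (1) and $\mu_m=\nu_m$. Rank the players of tournament $m$ by $a(m,\cdot)$, breaking ties arbitrarily. The expected probability of an upset exceeds that of the true rankings by at most $16\sqrt\varepsilon$.*

*Proof.* Fix $m$, drop it from the notation, and put $\xi_i:=|S_i-a(i)|$. The excess is the expectation of $|2p_{ij}-1|$ over wrongly ordered pairs. Such a pair has $|S_i-S_j|\le2\max\{\xi_i,\xi_j\}$.

Fix $i$. Among the players $j$ with $\Lambda_j\le\Lambda_i$ and $S_i-S_j\le2\xi_i$, let $j^*$ be the weakest. For each of these players, $p_{ij}-\frac12\le p_{ij}-p_{j^*j}$. The right side is nonnegative for every $j\in[N]$, and its $\mu$-average is $S_i-S_{j^*}\le2\xi_i$. Stronger players are handled in the same way. Hence the players with $|S_i-S_j|\le2\xi_i$ contribute at most $8\xi_i$ to $\mathbb E_j|2p_{ij}-1|$.

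By symmetry in $i$ and $j$, the excess is at most $16\,\mathbb E_i\xi_i$. Its average over $m$ and the data is at most $16\sqrt\eta\le16\sqrt\varepsilon$. ∎

## 4 Optimality and Discussion

In this section the link is that of (1).

### 4.1 The Minimax Rate for Bounded Skills

Let $\pi$, $\mu_m$ and $\nu_m$ be uniform. Scale each row of $\mathbf\Lambda$ to have mean $1$, and assume that all entries are at most a known $\alpha\ge1$.

Let $\mathbf E_t^+$ and $\mathbf E_t^-$ be the $M\times N$ indicator matrices of the positions $(m_t,\text{winner})$ and $(m_t,\text{loser})$. For a matrix $\mathbf X$, write $X_t^\pm:=\langle\mathbf X,\mathbf E_t^\pm\rangle$. Define $\mathcal A:=\frac1n\sum_t\mathcal A_t$, where

$$\mathcal A_t(\mathbf X):=X_t^-(\mathbf E_t^--\mathbf E_t^+)+\tfrac12\big[(X_t^+-1)\mathbf E_t^-+(X_t^--1)\mathbf E_t^+\big].$$

At $\mathbf X=\mathbf\Lambda$, the first term has mean zero by the balance equation $p_{mij}\Lambda_{mj}=p_{mji}\Lambda_{mi}$. The bracket does not depend on who won, and it has mean zero because the rows have mean $1$. Thus $\mathbb E\mathcal A_t(\mathbf\Lambda)=0$.

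The purpose of the bracket is to make the cross terms skew-symmetric. For $\mathbf\Delta=\mathbf X-\mathbf X'$ they cancel, and on every dataset

$$\langle\mathcal A(\mathbf X)-\mathcal A(\mathbf X'),\mathbf\Delta\rangle=\frac1n\sum_t(\Delta_t^-)^2.\tag{8}$$

Put $\ell:=\log(nMN)$ and $\rho:=c_1\alpha\sqrt{\ell/(n\min\{M,N\})}$. For $\mathbf X,\mathbf X'\in[0,\alpha]^{M\times N}$ let

$$\Psi(\mathbf X,\mathbf X'):=\langle\mathcal A(\mathbf X),\mathbf X-\mathbf X'\rangle+\rho\big(\|\mathbf X\|_*-\|\mathbf X'\|_*\big).$$

By (8), $\Psi$ is convex in $\mathbf X$. It is concave in $\mathbf X'$ and vanishes when $\mathbf X=\mathbf X'$, so its saddle value is $0$. Projected subgradient descent-ascent therefore finds $\hat{\mathbf\Lambda}$ with $\max_{\mathbf X'}\Psi(\hat{\mathbf\Lambda},\mathbf X')\le1/n$, in time polynomial in $M,N,n,\alpha$.

**Theorem 3.** *If $c_1$ is large enough, then*

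$$\frac1{MN}\,\mathbb E\|\hat{\mathbf\Lambda}-\mathbf\Lambda\|_F^2\le c_2\,\alpha^4\,\frac{K(M+N)\ell}{n}.$$

*If also $\Lambda_{mi}\ge1/\alpha$ for all $m,i$, then inserting $\hat{\mathbf\Lambda}$ in (1) gives $\mathbb E\,\mathcal R(\hat p)\le c_2\alpha^6K(M+N)\ell/n$.*

*Proof.* We may assume $n\ge\ell\min\{M,N\}$, since otherwise the bounds are trivial.

A position $(m,i)$ is the winner's, or the loser's, with probability at most $2/(MN)$. It is the loser's with probability

$$\frac2{MN^2}\sum_jp_{mji}\ \ge\ \frac2{MN^2}\sum_j\frac{\Lambda_{mj}}{2\alpha}=\frac1{\alpha MN}.\tag{9}$$

*Noise.* Let $\sigma_t$ be independent random signs and $\mathbf G:=\frac{4\alpha}n\sum_t\sigma_t\mathbf E_t^-$. Both $\mathbf G$ and $\mathcal A(\mathbf\Lambda)$ are averages of independent centred matrices $\mathbf Y_t$ with $\|\mathbf Y_t\|\le4\alpha$. Each $\mathbf Y_t$ is a combination of $\mathbf E_t^\pm$ with coefficients $O(\alpha)$. Hence $\|\mathbb E\mathbf Y_t\mathbf Y_t^T\|$ and $\|\mathbb E\mathbf Y_t^T\mathbf Y_t\|$ are at most $v=O(\alpha^2/\min\{M,N\})$. The matrix Bernstein inequality [21] states that

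$$\Pr\Big(\Big\|\frac1n\sum_t\mathbf Y_t\Big\|\ge s\Big)\le(M+N)\exp\Big(-\frac{ns^2}{2v+8\alpha s/3}\Big).$$

So each of the two averages has norm above $\rho/2$ with probability at most $1/(nMN)$. Every $\mathbf\Delta\in[-\alpha,\alpha]^{M\times N}$ has $\|\mathbf\Delta\|_*\le\alpha MN$. With suprema over this box, it follows that

$$\mathbb E\sup_{\mathbf\Delta}\big\{\langle\mathbf Y,\mathbf\Delta\rangle-\tfrac\rho2\|\mathbf\Delta\|_*\big\}\le\frac{4\alpha^2}n\qquad\text{for }\mathbf Y=\mathbf G\text{ and }\mathbf Y=-\mathcal A(\mathbf\Lambda).\tag{10}$$

*Curvature.* We use the contraction inequality in the form of [22]. If $\phi$ is $\lambda$-Lipschitz, then for any real functions $f,z_1,\dots,z_n$ on a common domain,

$$\mathbb E\sup\Big\{f+\sum_t\sigma_t\phi(z_t)\Big\}\le\mathbb E\sup\Big\{f+\lambda\sum_t\sigma_tz_t\Big\}.$$

Apply (9), symmetrization, contraction with $\phi(z)=z^2$ and $\lambda=2\alpha$, and then (10). This gives

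$$\mathbb E\sup_{\mathbf\Delta}\Big\{\frac{\|\mathbf\Delta\|_F^2}{\alpha MN}-\frac1n\sum_t(\Delta_t^-)^2-\frac\rho2\|\mathbf\Delta\|_*\Big\}\le\mathbb E\sup_{\mathbf\Delta}\Big\{\frac2n\sum_t\sigma_t(\Delta_t^-)^2-\frac\rho2\|\mathbf\Delta\|_*\Big\}\le\frac{4\alpha^2}n.\tag{11}$$

*Error bound.* Now let $\mathbf\Delta:=\hat{\mathbf\Lambda}-\mathbf\Lambda$. From $\Psi(\hat{\mathbf\Lambda},\mathbf\Lambda)\le1/n$ and (8),

$$\frac1n\sum_t(\Delta_t^-)^2\le-\langle\mathcal A(\mathbf\Lambda),\mathbf\Delta\rangle+\rho\big(\|\mathbf\Lambda\|_*-\|\hat{\mathbf\Lambda}\|_*\big)+\frac1n.$$

Combining this with (10) and (11), we get

$$\frac{\mathbb E\|\mathbf\Delta\|_F^2}{\alpha MN}\le\rho\,\mathbb E\big[\|\mathbf\Delta\|_*+\|\mathbf\Lambda\|_*-\|\mathbf\Lambda+\mathbf\Delta\|_*\big]+\frac{9\alpha^2}n.$$

Let $\mathbf\Delta_2$ be the projection of $\mathbf\Delta$ onto the matrices whose row and column spaces are orthogonal to those of $\mathbf\Lambda$. Then $\|\mathbf\Lambda+\mathbf\Delta_2\|_*=\|\mathbf\Lambda\|_*+\|\mathbf\Delta_2\|_*$, and $\mathbf\Delta-\mathbf\Delta_2$ has rank at most $2K$. So the bracket is at most $2\|\mathbf\Delta-\mathbf\Delta_2\|_*\le2\sqrt{2K}\|\mathbf\Delta\|_F$. Solving the resulting quadratic inequality yields

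$$\frac{\mathbb E\|\mathbf\Delta\|_F^2}{MN}\le8K\alpha^2\rho^2MN+\frac{18\alpha^3}n,$$

which proves the first claim. The second follows from the identity

$$(\Lambda_{mi}+\Lambda_{mj})(\hat p_{mij}-p_{mij})=(1-\hat p_{mij})\Delta_{mi}-\hat p_{mij}\Delta_{mj}.\qquad∎$$

### 4.2 A Lower Bound on the Number of Matches

**Proposition 1.** *Let $2\le K\le\min\{M,N/2\}$, and let the sampling be uniform. For every estimator there is a model (1), with scaled skills in $[1/2,2]$, for which $\mathbb E\,\mathcal R(\hat p)\ge c_3\min\{1,K(M+N)/n\}$.*

*Proof.* Let $N_0:=\lfloor N/2\rfloor$, and give every player $j>N_0$ skill $1$ in all tournaments. Partition $[M]\times[N_0]$ into $B$ blocks as follows.

- If $N\ge M$, split the tournaments into $K$ nearly equal groups. A block is a group times one player.
- If $M>N$, split $[N_0]$ into $K-1$ nearly equal groups. A block is one tournament times a group.

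In both cases $B=\Theta(K(M+N))$. For $\omega\in\{0,1\}^B$ and $0<\delta\le1$, put skill $1+\delta\omega_s$ on block $s$. The resulting matrix has at most $K$ distinct rows or at most $K$ distinct columns, so its nonnegative rank is at most $K$.

Flipping one bit changes the law of the data by $O(n\delta^2/B)$ in Kullback-Leibler divergence. It changes $p_{mij}$ by at least $\delta/6$ whenever $(m,i)$ lies in that block and $j>N_0$. These sets of triples are disjoint, and each has probability $\Omega(1/B)$. Taking $\delta^2$ to be a small multiple of $\min\{1,B/n\}$, Assouad's lemma [23] gives risk $\Omega(\delta^2)$. ∎

Thus Theorem 3 is optimal up to a logarithm for fixed $\alpha\ge2$. For fixed $K\ge2$ and small fixed $\varepsilon$, Theorem 2 is optimal up to logarithms.

### 4.3 Comparison to Methods That Return a Factorization

Algorithm 1 returns probabilities and rankings, but no factors. The next result explains why. It applies to every polynomial-time method that returns factors, including majorization-minimization with polynomially many iterations and restarts.

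**Proposition 2.** *Fix $K'\ge K$. Suppose that a randomized algorithm runs in time polynomial in $M,N,1/\varepsilon$, and that for every model (1)–(2) with $K$ factors it returns nonnegative $\hat{\mathbf W},\hat{\mathbf H}$ with $K'$ factors and expected risk at most $\varepsilon$. Then $K$-colourable graphs can be $K'$-coloured in randomized polynomial time. For $K=K'=3$, this implies NP = RP.*

*Proof.* Take a graph on $[M]$ with an unknown proper colouring $\chi:[M]\to[K]$, and put $\gamma:=6K'$. The players are $0,1,\dots,M$. Let $\pi$ be uniform, let $\mu_v$ be uniform on $v$ and its neighbours, and let $\nu_v$ be concentrated on player $0$.

Let $w_{vk}$ be $1$ if $\chi(v)=k$ and $0$ otherwise. Let $h_{ku}$ be $\gamma$ if $u\ge1$ and $\chi(u)=k$, and $1$ otherwise. Then $p_{vv0}=\gamma/(1+\gamma)$, and $p_{vu0}=1/2$ for each neighbour $u$ of $v$. The matches can therefore be simulated without knowing $\chi$.

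Take $\varepsilon=1/(8M^2\gamma^2)$. Each possible triple has probability at least $1/M^2$. By Markov's inequality, with probability at least $1/2$ all these win probabilities are estimated to within $1/(2\gamma)$. In that event,

$$\frac\gamma{\gamma+2}\le\hat p_{vv0}<1,\qquad\hat p_{vu0}\le\frac23\quad\text{for neighbours }u.$$

Hence $\hat\Lambda_{v0}>0$, and we may rescale the rows of $\hat{\mathbf W}$ so that $\hat\Lambda_{v0}=1$. Then $\hat\Lambda_{vv}\ge3K'$, and $\hat\Lambda_{vu}\le2$ for neighbours $u$.

Give $v$ a colour $k$ with $\hat w_{vk}\hat h_{kv}\ge3$. If two neighbours $u,v$ both received colour $k$, we would have

$$9\le(\hat w_{vk}\hat h_{kv})(\hat w_{uk}\hat h_{ku})=(\hat w_{vk}\hat h_{ku})(\hat w_{uk}\hat h_{kv})\le4.$$

So the colouring is proper. ∎

## 5 Conclusion and Future Work

Under random draws, the BTL-NMF model can be learned in fully polynomial time from a nearly linear number of matches, whatever the factors and the fields. Nonnegativity was introduced in [1] to make the factors interpretable. It also has an algorithmic use: because the terms cannot cancel, each can be capped without changing any comparison with a threshold.

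Two questions remain open. First, Theorem 2 needs about $K^2$ matches per player and per tournament, while Proposition 1 requires only $K$, and the powers of $\varepsilon$ differ as well. We close these gaps only for uniform fields and bounded skills. Second, our proof uses the independence of the two opponents, so it does not cover schedules that deliberately pair players of similar strength.
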